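# DISTRIBUTED PROXIMAL-GRADIENT METHOD FOR CONSTRAINED CONVEX OPTIMIZATION WITHOUT BOUNDED INTERCOMMUNICATION INTERVALS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents who minimize the average of private smooth convex functions on $\mathbb R^d$ under common convex inequality constraints, communicating through a sequence of doubly stochastic matrices. Rates for this problem usually rest on a bound for the time that the network needs to mix, and the fastest methods must be told that bound. We remove both requirements.

Our randomized method uses no network parameter, not even $N$, and each agent stores and sends $O(d)$ real numbers. Suppose that the matrices are independent of the agents' random numbers, and that plain averaging converges from every starting time. Then, with any prescribed probability $1-\delta$, all agents converge to one solution. If the self-weights are at least $1/N$, which the agents can arrange, the error after the network has halved disagreement $m$ times is $O(\log^2(Nm/\delta)/m^2)$, once $m$ exceeds a constant multiple of that logarithm. The bound does not depend on how long the halvings take. The main tool is a stopping rule for consensus that averages three random numbers per agent.

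We also prove that no linear method with a predetermined schedule converges, with bounded query points, on all such networks and problems, even with four agents and one variable.

*2020 Mathematics subject classification:* 90C25, 68W15.

*Keywords and phrases:* distributed algorithm, proximal-gradient method, exact penalty, multi-step consensus, time-varying network, stopping rule.

## 1. Introduction

Sensor networks and teams of mobile devices often have to agree on a decision that depends on data held by all of their members. Their links come and go. A network may split into groups that keep working internally, and nobody may know when the groups will meet again, or how many agents there are.

For averaging, this causes no difficulty. With doubly stochastic weights whose positive entries stay away from zero and include the diagonal, it suffices that the links which occur infinitely often form a connected graph [9, 20, 25]. The theory of optimization over networks generally assumes more, namely that the network is connected over every window of $B$ steps [22].

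Li, Wu, Wu, Long and Wang [16] treat common inequality constraints under this assumption. They move the constraints into an exact penalty and, like Chen and Ozdaglar [4], take $k$ consensus steps in iteration $k$ of a proximal-gradient method. This schedule does not involve $B$, but it is wasteful. After $t$ communication steps the error bound is $O(1/\sqrt t)$ in [16] and, with acceleration, $O(1/t)$ in [4]. Optimal or nearly optimal communication bounds on time-varying networks are known for smooth problems [14, 15] and for composite ones [23]. Those methods compute their step sizes or consensus lengths from a known mixing rate. Methods that need no such knowledge, such as those of [11] and [17] for fixed graphs, have rates of about $1/t$ on convex problems.

Less is known when no bound exists. Convergence has been proved for strictly convex functions of one variable [18], and for a master–worker system with unbounded delays [19]. General simulation techniques from distributed computing can be applied, but their messages grow with the network [6].

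The underlying question is how many consensus steps an iteration should take. Consensus can be stopped correctly if a bound on the diameter is known [27]. Without any bound, anonymous agents cannot terminate reliably (compare [10]). A leader can collect credit from the other agents [13], but it may recover only a fraction $1/N$ of the outstanding credit each time the network mixes.

We show that the right number of steps can nevertheless be found at logarithmic cost, apart from an initial period whose end no agent can recognize. Call a time interval an *epoch* if the product of its weight matrices halves disagreement. Epochs may have arbitrary lengths. Our first two results assume exact real arithmetic and doubly stochastic weights with diagonal at least $1/N$, chosen independently of the agents' random numbers. They hold with probability at least $1-\delta$.

1. After $O(\log(N/\delta))$ epochs, every average that our rule accepts is accurate, and the $k$th one takes $O(\log(Nk/\delta))$ epochs (Theorem 4.8).
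2. The resulting proximal-gradient method converges whenever there are infinitely many epochs. After a logarithmic number of them, its error is $O(\log^2(Nm/\delta)/m^2)$, where $m$ counts epochs (Theorem 4.9). On uniformly mixing networks, its communication cost is within a logarithm of the best known for methods that are given the mixing rate.
3. No linear method with predetermined coefficients and bounded query points converges on all these networks and problems (Theorem 5.1). Thus the schedule in [16] cannot be repaired by letting it grow faster.

The rule compares a fresh average of some random tags with an average of the same tags that has been running since the start. Its analysis meets two obstacles. One epoch can contain arbitrarily many tests, so a union bound over time is useless. Also, the tags determine the starting times of the runs that they later test. We overcome both by using the fact that a consensus trajectory has bounded total length.

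Several ingredients are borrowed. Random fingerprints go back to Freivalds [8], and estimating a population from an extreme random value appears in Cohen [5]. Random thresholds limit the damage of data reuse in [7]. Length bounds related to Proposition 3.3 appear in [3, 9].

Section 2 treats the centralized method, and Section 3 describes the problem, the network and the algorithm. Section 4 contains the convergence analysis. The negative result is in Section 5, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notation and definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$th unit vector and $\mathbf 1$ for the all-ones vector. Put $J=\mathbf 1\mathbf 1^T/N$. For a closed proper convex function $h$ and $\alpha>0$, let
$$\operatorname{Prox}_h^\alpha\{x\}=\arg\min_z\Big\{h(z)+\frac\alpha2\|z-x\|^2\Big\}.$$

The *spread* of $x\in\mathbb R^N$ is $S(x)=\sum_{i,j}|x_i-x_j|$, summed over ordered pairs. The triangle inequality gives
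$$N\|x-Jx\|\le N\|x-Jx\|_1\le S(x)\le 2N^{3/2}\|x-Jx\|. \tag{2.1}$$
Hence a doubly stochastic matrix $Q$ with $S(Qx)\le S(x)/(4\sqrt N)$ for all $x$ satisfies $\|Q-J\|\le1/2$.

**2.2. Inexact accelerated proximal-gradient method.** Let $F$ be convex with $L$-Lipschitz gradient, and let $\varphi=F+h$ have a minimizer $x^*$. Put $a_k=k/(2L)$ and $z^{(0)}=x^{(0)}$. For $k\ge1$, let
$$y^{(k)}=\frac{(k-1)x^{(k-1)}+2z^{(k-1)}}{k+1}, \tag{2.2}$$
$$z^{(k)}=\operatorname{Prox}_h^{1/a_k}\{z^{(k-1)}-a_kG^{(k)}\},\qquad x^{(k)}=\frac{(k-1)x^{(k-1)}+2z^{(k)}}{k+1}, \tag{2.3}$$
where $G^{(k)}=\nabla F(y^{(k)})+e^{(k)}$. This is a standard scheme [26]. We treat the errors in the manner of [24], and the argument for convergence of the iterates is that of Jang and Ryu [12].

**Proposition 2.1.** *Let $0<\delta\le1$ and $M\ge0$. Suppose that $\|e^{(k)}\|\le\alpha_k(M+L\|y^{(k)}-x^*\|)$, where $\alpha_k\ge0$ and $\sum_kk\alpha_k\le\delta/10$. If $R\ge\|x^{(0)}-x^*\|+\delta M/L$, then*
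$$\varphi(x^{(k)})-\varphi(x^*)\le 4LR^2/k^2\qquad(k\ge1),$$
*and $x^{(k)}$ converges to a minimizer of $\varphi$.*

**Proof.** Let $A_k=a_1+\dots+a_k=k(k+1)/(4L)$, so that $La_k^2\le A_k$. Fix a minimizer $w$. We have $x^{(k)}-y^{(k)}=(a_k/A_k)(z^{(k)}-z^{(k-1)})$, so smoothness and convexity give
$$A_kF(x^{(k)})\le A_{k-1}F(x^{(k-1)})+a_k\big[F(w)+\langle\nabla F(y^{(k)}),z^{(k)}-w\rangle\big]+\tfrac12\|z^{(k)}-z^{(k-1)}\|^2 .$$
Also $A_kh(x^{(k)})\le A_{k-1}h(x^{(k-1)})+a_kh(z^{(k)})$, where terms multiplied by $A_0=0$ are omitted. Optimality in the proximal step gives
$$a_k\big[h(z^{(k)})-h(w)+\langle G^{(k)},z^{(k)}-w\rangle\big]\le\tfrac12\|z^{(k-1)}-w\|^2-\tfrac12\|z^{(k)}-w\|^2-\tfrac12\|z^{(k)}-z^{(k-1)}\|^2.$$
Define $E_k(w)=A_k[\varphi(x^{(k)})-\varphi(w)]+\frac12\|z^{(k)}-w\|^2$. Adding the three inequalities yields
$$E_k(w)\le E_{k-1}(w)+a_k\|e^{(k)}\|\,\|z^{(k)}-w\|. \tag{2.4}$$

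Let $Z=\max_{j\le k}\|z^{(j)}-x^*\|$. Each $y^{(j)}$ is a convex combination of earlier points $z^{(i)}$, so $\sum_{j\le k}a_j\|e^{(j)}\|\le(R+Z)/20$. Therefore $E_j(x^*)\le R^2/2+Z(R+Z)/20$ for all $j\le k$. This forces $Z\le2R$, and then $E_k(x^*)\le R^2$, which proves the rate.

The last term in (2.4) is now summable, so $E_k(w)$ converges for every minimizer $w$. The sequence $x^{(k)}$ is bounded, and its cluster points are minimizers. Let $w,w'$ be two of them. Convergence of $E_k(w)-E_k(w')$ shows that $\langle z^{(k)},w'-w\rangle$ converges. Since $x^{(k)}=A_k^{-1}\sum_{j\le k}a_jz^{(j)}$, so does $\langle x^{(k)},w'-w\rangle$. Its limit equals both $\langle w,w'-w\rangle$ and $\langle w',w'-w\rangle$, whence $w=w'$. □

## 3. Problem and algorithm

**3.1. Problem.** The agents $V=\{1,\dots,N\}$, with $N\ge2$, are to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{such that}\quad g_1(x)\le0,\dots,g_p(x)\le0. \tag{3.1}$$
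Only agent $i$ can evaluate $\nabla f_i$. The constraints are known to everyone.

**Assumption 3.1.** *Each $f_i$ is convex with $L$-Lipschitz gradient, and $L$ is known. The functions $g_1,\dots,g_p:\mathbb R^d\to\mathbb R$ are convex and satisfy Slater's condition. Problem (3.1) has a solution $x^*$.*

Gradients need not be bounded, so quadratic estimation problems are included.

**3.2. Exact penalty function approach.** As in [2, 16], put
$$P(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad h=cP,\qquad F_c=F+h.$$
Let $\lambda^*$ be a Lagrange multiplier of (3.1). We assume that the agents share a value $c>2\|\lambda^*\|_1$. Since $F(x)\ge F(x^*)-\|\lambda^*\|_1P(x)$,
$$\max\Big\{|F(x)-F(x^*)|,\ \frac c2P(x)\Big\}\le F_c(x)-F(x^*). \tag{3.2}$$
In particular, the minimizers of $F_c$ are exactly the solutions of (3.1). One may instead take for $h$ the indicator function of the feasible set. Then no $c$ is needed, and the analysis is unchanged.

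**3.3. Network model.** At step $t=1,2,\dots$, agent $i$ receives the message of each agent $j$ with $w_{ij}(t)>0$, and it knows these weights. Write $W(t)=[w_{ij}(t)]$ and
$$\Phi(t,s)=W(t)W(t-1)\cdots W(s+1),\qquad\Phi(s,s)=I.$$

**Assumption 3.2.** *The sequence $W(t)$ is fixed independently of the agents' random numbers, and it has the following properties.*

(a) *Every $W(t)$ is doubly stochastic.*

(b) *$w_{ii}(t)\ge1/N$ for all $i$ and $t$.*

(c) *The undirected graph that joins $i$ and $j$ when $\sum_t[w_{ij}(t)+w_{ji}(t)]=\infty$ is connected.*

There is no bound on intercommunication intervals, and no lower bound on positive off-diagonal weights.

**Proposition 3.3.** *For every doubly stochastic $Q$ and every $x\in\mathbb R^N$,*
$$S(x)-S(Qx)\ge\sum_{i,j}Q_{ij}\,|x_j-(Qx)_i|. \tag{3.3}$$
*Under Assumption 3.2, $\Phi(t,s)\to J$ as $t\to\infty$ for every $s$, and*
$$\sum_{t>s}\|\Phi(t,s)e_j-\Phi(t-1,s)e_j\|_1\le2N^2\qquad(j\in V). \tag{3.4}$$

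**Proof.** By the triangle inequality and double stochasticity,
$$S(Qx)\le\sum_{i\ne i'}\sum_{j,j'}Q_{ij}Q_{i'j'}|x_j-x_{j'}|=S(x)-\sum_{i,j}Q_{ij}\sum_{j'}Q_{ij'}|x_j-x_{j'}|.$$
The innermost sum is at least $|x_j-(Qx)_i|$, which proves (3.3). Keeping only the terms with $i=j$ gives
$$\|W(t)x-x\|_1\le N\,[S(x)-S(W(t)x)]. \tag{3.5}$$
Telescoping, with $S(e_j)\le2N$, proves (3.4).

Consequently $x(t)=\Phi(t,s)x$ converges. By (3.3), the series $\sum_tw_{ij}(t)|x_j(t-1)-x_i(t)|$ is finite. The limits therefore agree along every edge of the graph in (c). Since the sum of the entries is preserved, the limit is $Jx$. □

**Remark 3.4.** Any doubly stochastic sequence with $\Phi(t,s)\to J$ for all $s$ satisfies (c). Otherwise, let $V_0$ be a component of that graph. Start from the indicator of $V_0$ so late that the total future weight across the cut is below $1/2$. Then less than $1/2$ of a unit of mass leaves $V_0$, whereas averaging must remove $|V_0|(1-|V_0|/N)\ge1/2$.

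Replacing $W(t)$ by $(I+W(t))/2$ preserves (a) and (c), and it enforces (b) without knowledge of $N$. After this replacement, our convergence result covers every doubly stochastic sequence on which averaging converges from every starting time.

We measure time in epochs. Let $T_0=0$ and
$$T_m=\min\{t>T_{m-1}:\|\Phi(t,T_{m-1})-J\|\le1/2\},\qquad m(t)=\max\{m:T_m\le t\}.$$
All $T_m$ are finite by Proposition 3.3. If $[s,t]$ contains $r$ epochs $[T_{m-1},T_m]$, then $\|\Phi(t,s)-J\|\le2^{-r}$. The agents do not know the times $T_m$.

**3.4. Distributed proximal-gradient algorithm.** Every agent draws a random priority and begins its own run of (2.2)–(2.3). It abandons that run when it hears of a higher priority. One iteration of a run is called a *phase*.

The message of agent $i$ consists of $3d+8$ numbers, in three parts:

- a *header* $H_i$, containing a priority, a serial number, a query point and a current estimate;
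- a *register* $(G_i,\zeta_i)\in\mathbb R^d\times\mathbb R^3$, which averages gradients and tags within a phase;
- a *reference* $\rho_i\in\mathbb R^3$, which averages the tags from time $0$ and is never reset.

Headers are ordered by priority, and then by serial number. All random draws below are uniform and independent.

---

**Algorithm 1: accelerated proximal-gradient method with self-stopping consensus** (agent $i$)

**Input:** $L$, $h$, a starting point $x_i^{(0)}$ and $\delta\in(0,1/2]$.

**Initialization:** Draw $U_i\in(0,1)$, a tag $\xi_i\in[0,1]^3$ and a shift $\omega_i\in[0,1]^3$. Set
$$n_i=\Big(\frac{400}{\delta^2U_i}\Big)^4,\qquad\beta_i=(2n_i)^{-20},\qquad\rho_i=\xi_i,$$
and call *Restart*.

*Restart:* Set $k=1$ and $x^{(0)}=z^{(0)}=x_i^{(0)}$. Call *Open*.

*Open:* Increase the serial number, and compute $y^{(k)}$ by (2.2). Set
$$H_i=(n_i,\text{serial},y^{(k)},x^{(k-1)}),\qquad(G_i,\zeta_i)=(\nabla f_i(y^{(k)}),\xi_i).$$
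Draw a threshold $\tau\in[(n_i+k)^{-20},\,2(n_i+k)^{-20}]$.

**Step $t\ge1$,** using the messages formed at the end of step $t-1$:

1. *Reference update.* Set $\rho_i\leftarrow\sum_jw_{ij}(t)\rho_j$.
2. *Consensus update.* Let $H$ be the largest header received, including the agent's own. Set
$$(G_i,\zeta_i)\leftarrow\sum_{j:H_j=H}w_{ij}(t)\,(G_j,\zeta_j).$$
If $H\ne H_i$, set $H_i=H$ and add $(\nabla f_i(y),\xi_i)$ to the register, where $y$ is the query point of $H$.
3. *Test and proximal update,* performed only if the priority in $H_i$ is $n_i$. If the integer vector $\lfloor\rho_i/\beta_i+\omega_i\rfloor$ changed in this step, call *Restart*. Otherwise, if
$$\|\zeta_i-\rho_i\|_\infty\le\tau, \tag{3.6}$$
apply (2.3) with $G^{(k)}=G_i$, increase $k$ by one, and call *Open*.

**Output:** $x_i(t)$ is the estimate in $H_i$.

---

The priority also serves as a bound on $N$, because the largest of the $n_i$ is likely to be much larger than $N$. The restarts discard work done while the reference was still moving.

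## 4. Main results

Almost surely one agent $\ell$ has the largest priority $n=n_\ell$. We call it the *leader*. It never abandons its run.

Markov's inequality gives $\Pr[\min_iU_i>4/(\delta N)]\le\delta/4$, and a union bound gives $\Pr[\min_iU_i<\delta/(4N)]\le\delta/4$. Thus, with probability at least $1-\delta/2$,
$$(100N/\delta)^4\le n\le(1600N/\delta^3)^4. \tag{4.1}$$
Until Theorem 4.8, we assume Assumption 3.2 and condition on priorities that satisfy (4.1). Put
$$u_k=n+k,\quad\varepsilon_k=u_k^{-20},\quad\beta=\beta_\ell,\quad\omega=\omega_\ell,\quad\xi=(\xi_1,\dots,\xi_N),\quad\bar\xi=\frac1N\sum_j\xi_j.$$
We repeatedly use $2\le N\le n^{1/4}/200$.

We first describe a phase opened by the leader at time $s$. For $t\ge s$, define
$$\sigma_j(s)=\min\{r\ge s:[\Phi(r,s)]_{j\ell}>0\},\qquad
\pi_j(t,s)=\begin{cases}[\Phi(t,\sigma_j(s))]_{\ell j},&t\ge\sigma_j(s),\\0,&\text{otherwise.}\end{cases}$$
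For $t>b$, also put $v_b(t)=\|e_\ell^T[\Phi(t,b)-\Phi(t-1,b)]\|_1$, and put $v_b(t)=0$ for $t\le b$. These quantities depend only on the network and on $\ell$.

**Proposition 4.1.** *During a phase opened by the leader at time $s$ with query point $y$, its register after the consensus update of step $t$ is*
$$(G_\ell,\zeta_\ell)=\sum_j\pi_j(t,s)\,(\nabla f_j(y),\xi_j).$$
*Moreover, for all $s$ and $b$,*
$$\sum_{t>s}\|\pi(t,s)-\pi(t-1,s)\|_1\le2N^3,\qquad\sum_tv_b(t)\le2N^3. \tag{4.2}$$

**Proof.** The header of the phase is the largest in the network. Hence agent $j$ adopts it, and adds its contribution, at time $\sigma_j(s)$. Count the registers of agents with other headers as zero. Apart from these additions, the vector of registers is then multiplied by $W(t)$ at each step. This proves the formula.

For $j\ne\ell$, the coordinate $\pi_j$ is still zero at time $\sigma_j(s)$, so it makes no jump there. Both bounds follow by summing (3.4) over $j$. □

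Call an interval $[s,t]$ *complete* if $\pi_j(t,s)\ge1/(2N)$ for all $j$. In that case $\sigma_j(s)<t$ for all $j$, and $t\ge s+2$. Since $\pi(t,s)\to\mathbf 1/N$, every $s$ is the start of some complete interval.

**Lemma 4.2.** *If $[s,t]$ is complete, then $S(\Phi(t,s)x)\le(1-1/(6N^3))S(x)$ for all $x$.*

**Proof.** Let $x(r)=\Phi(r,s)x$, $\Delta=S(x)-S(x(t))$ and $\sigma=\sigma_j(s)$. Apply (3.3) to $Q=\Phi(t,\sigma)$ and keep only the term $(\ell,j)$. This gives $|x_j(\sigma)-x_\ell(t)|\le2N\Delta$. By (3.5), $|x_j(s)-x_j(\sigma)|\le N\Delta$. Thus all entries of $x$ are within $3N\Delta$ of $x_\ell(t)$, and $S(x)\le6N^3\Delta$. □

An epoch may contain arbitrarily many possible starting times. The next lemma shows that a small set of times controls all of them.

**Lemma 4.3.** *For every $m\ge1$ there is a set $\mathcal A_m$ of at most $6N^6m$ times, depending only on the network and on $\ell$, with the following property. If $[s,t]$ is complete, $s<T_m$ and $t\notin\mathcal A_m$, then*
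$$\|\pi(t,s)-\pi(t-1,s)\|_1+v_0(t)\le2N\sum_{b\in\mathcal A_m}v_b(t). \tag{4.3}$$

**Proof.** Let $b_0=0$, and let $b_{q+1}$ be the earliest endpoint of a complete interval that starts at or after $b_q$. By Lemma 4.2, any $6N^4$ consecutive intervals $[b_q,b_{q+1}]$ together multiply the spread by at most $e^{-N}\le1/(4\sqrt N)$. By (2.1), they halve disagreement. Each set $[T_{r-1},T_r)$ therefore contains at most $6N^4$ of the points $b_q$. So at most $6N^4m$ indices $q$ satisfy $b_q<T_m$.

For these indices, put into $\mathcal A_m$ all the times
$$\max\{\sigma_j(s),b_{q+1}\},\qquad j\in V,\quad b_q\le s<b_{q+1}.$$
Given $q$ and $j$, this time is determined by the set $\{i:[\Phi(b_{q+1},s)]_{i\ell}>0\}$. Because the diagonal weights are positive, these sets are nonempty and shrink as $s$ increases. There are thus at most $N$ of them, and $|\mathcal A_m|\le6N^6m$. Taking $j=\ell$ shows that $b_{q+1}\in\mathcal A_m$.

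Now let $[s,t]$ be as in the statement, with $b_q\le s<b_{q+1}$. By definition $t\ge b_{q+1}$, and $t\notin\mathcal A_m$ makes the inequality strict. For each $j$, the time $b=\max\{\sigma_j(s),b_{q+1}\}$ lies in $\mathcal A_m$ and is smaller than $t$. Hence
$$|\pi_j(t,s)-\pi_j(t-1,s)|=\big|e_\ell^T[\Phi(t,b)-\Phi(t-1,b)]\,\Phi(b,\sigma_j(s))e_j\big|\le v_b(t).$$
Factoring out the stochastic matrix $\Phi(b,0)$ similarly gives $v_0(t)\le v_b(t)$. Adding these $N+1$ inequalities proves (4.3). □

Let $\mathcal H_1$ be the event that every coordinate of $\bar\xi/\beta+\omega$ is at distance more than $1/n$ from the integers. Since $\omega$ is uniform, $\Pr[\mathcal H_1]\ge1-6/n$.

On this event the leader restarts only finitely often, as the next lemma shows. Let $s_1$ be the time of its last restart, counting initialization as a restart at time $0$. From now on, *phase $k$* means the $k$th phase of this last run. It opens at time $s_k$ and ends at time $s_{k+1}$.

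**Lemma 4.4.** *On $\mathcal H_1$, the leader restarts finitely often, every phase ends, and*
$$m(s_k)\le42k\log_2u_k\qquad(k\ge1). \tag{4.4}$$

**Proof.** We have $\|\rho_\ell(t)-\bar\xi\|_\infty\le N2^{-m(t)}$. This is at most $\beta/n$ once $m(t)\ge m_0=\lfloor22\log_2n\rfloor$. From time $T_{m_0}$ onward, $\rho_\ell(t)$ therefore lies in the same grid cell as $\bar\xi$. Thus $s_1\le T_{m_0}$.

Let $m'=m(s_k)$ and $r=\lceil\log_2(2N/\varepsilon_k)\rceil$. All entries of $\Phi(T_{m'+1+r},s_k)$ are positive, so $\sigma_j(s_k)\le T_{m'+1+r}$ for every $j$. At time $t=T_{m'+1+2r}$, both $\pi_j(t,s_k)$ and $[\Phi(t,0)]_{\ell j}$ are within $2^{-r}$ of $1/N$. If the phase is still running, the left side of (3.6) is then at most $2N2^{-r}\le\varepsilon_k$, and the phase ends. Hence
$$m(s_{k+1})\le m(s_k)+2r+1\le m(s_k)+42\log_2u_k,$$
and (4.4) follows. □

Call phase $k$ *accurate* if
$$\|\pi(s_{k+1},s_k)-\mathbf 1/N\|_\infty\le u_k^{-3}. \tag{4.5}$$
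The interval of an accurate phase is complete. Let $\mathcal H_k$ be the event that $\mathcal H_1$ holds and phases $1,\dots,k-1$ are accurate.

**Lemma 4.5.** *On $\mathcal H_k$, we have $\|\rho_\ell(t)-\bar\xi\|_\infty\le\varepsilon_k$ for all $t\ge s_k$.*

**Proof.** From time $s_1$ onward, $\rho_\ell(t)$ stays in the cell of $\bar\xi$, so the error is at most $\beta$. This suffices for $k\le n$.

For $k>n$, apply Lemma 4.2 to each of the three tag coordinates, whose initial spread is at most $N^2$. By (2.1), the error is at most $N\exp(-(k-1)/(6N^3))$. Here $k-1\ge u_k/3$, so $(k-1)/(6N^3)\ge10^5u_k^{1/4}\ge21\ln u_k$. The claim follows. □

For a fixed time $s$, let $\mathcal B_k(s)$ be the set of tag vectors $\xi$ for which some $t\ge s$ satisfies
$$\|\pi(t,s)-\mathbf 1/N\|_\infty>u_k^{-3}\quad\text{and}\quad\Big\|\sum_j\big(\pi_j(t,s)-1/N\big)\xi_j\Big\|_\infty\le3\varepsilon_k. \tag{4.6}$$
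By (3.6) and Lemma 4.5, if $\mathcal H_k$ holds and phase $k$ is not accurate, then $\xi\in\mathcal B_k(s_k)$.

**Lemma 4.6.** *For every fixed $s$, we have $\Pr[\xi\in\mathcal B_k(s)]\le u_k^{10}\varepsilon_k^2$.*

**Proof.** Group the points $\pi(t,s)$ according to the length that the path has travelled. By (4.2), this gives at most $3N^3/\varepsilon_k$ groups, each of $l_1$-diameter at most $\varepsilon_k$. In each group choose, if there is one, a point $\pi^\circ$ that satisfies the first inequality in (4.6). If $\xi\in\mathcal B_k(s)$, then some chosen point satisfies
$$\Big\|\sum_j(\pi_j^\circ-1/N)\xi_j\Big\|_\infty\le4\varepsilon_k.$$
One coefficient in this sum exceeds $u_k^{-3}$ in absolute value. Conditioning on all the other tags shows that the event has probability at most $(8\varepsilon_ku_k^3)^3$. The union bound gives $1536N^3u_k^9\varepsilon_k^2\le u_k^{10}\varepsilon_k^2$. □

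Lemma 4.6 cannot be applied directly at $s=s_k$, because $s_k$ depends on the tags. The random shift and the random thresholds limit this dependence.

**Lemma 4.7.** *For each $k$ there are numbers $\mu_k(t)\ge0$, not depending on $\xi$, such that*
$$\Pr[\mathcal H_k,\ s_k=t\mid\xi]\le\mu_k(t)\quad(t\ge0),\qquad\sum_t\mu_k(t)\le u_k^5/\varepsilon_k.$$

**Proof.** Let $k=1$. If $s_1=t>0$, then the leader's grid cell changes at step $t$. Each coordinate of $\rho_\ell$ moves by at most $v_0(t)$, so this has probability at most $3v_0(t)/\beta$ over $\omega$. Use this value for $\mu_1(t)$, and set $\mu_1(0)=1$. By (4.2), the sum is at most $1+6N^3(2n)^{20}\le u_1^5/\varepsilon_1$.

Let $k\ge2$. We may regard the leader's thresholds as generated by independent uniform factors in $[1,2]$, one for each possible opening time. The time $s_1$ is a function of $(\xi,\omega)$ alone. Condition on $\xi$, $\omega$ and the thresholds of phases $1,\dots,k-2$. These determine whether $\mathcal H_{k-1}$ holds and, if it does, the time $s=s_{k-1}$. The threshold $\tau$ of phase $k-1$ is still uniform on $[\varepsilon_{k-1},2\varepsilon_{k-1}]$.

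Put $m=\lfloor u_k^2\rfloor$ and $\mathcal A=\mathcal A_m$. By (4.4), $s<T_m$. The statistic tested in phase $k-1$ is
$$D(t)=\Big\|\sum_j\big(\pi_j(t,s)-[\Phi(t,0)]_{\ell j}\big)\xi_j\Big\|_\infty .$$
This phase can end accurately at time $t$ only if $[s,t]$ is complete. Then $t\ge s+2$, so the test must have failed at step $t-1$, and $D(t)\le\tau<D(t-1)$. The conditional probability of this is at most
$$\frac{|D(t)-D(t-1)|}{\varepsilon_{k-1}}\le\frac{\|\pi(t,s)-\pi(t-1,s)\|_1+v_0(t)}{\varepsilon_k}.$$
By Lemma 4.3, we may therefore take
$$\mu_k(t)=\mathbf 1_{\mathcal A}(t)+\frac{2N}{\varepsilon_k}\sum_{b\in\mathcal A}v_b(t),$$
which depends on none of the conditioned variables. By (4.2), its sum is at most $6N^6u_k^2(1+4N^4/\varepsilon_k)\le u_k^5/\varepsilon_k$. □

We can now prove that the stopping rule is correct.

**Theorem 4.8.** *Let Assumption 3.2 hold, and let $0<\delta\le1/2$. With probability at least $1-\delta$, the bounds (4.1) hold, the leader restarts finitely often, and every phase $k\ge1$ of its last run satisfies (4.4) and (4.5). This event does not depend on the functions being minimized.*

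**Proof.** Condition on priorities satisfying (4.1). Lemmas 4.5–4.7 give
$$\Pr[\mathcal H_k\setminus\mathcal H_{k+1}]\le\mathbb E\sum_t\mathbf 1\{\xi\in\mathcal B_k(t)\}\,\Pr[\mathcal H_k,\ s_k=t\mid\xi]\le u_k^{10}\varepsilon_k^2\cdot\frac{u_k^5}{\varepsilon_k}=u_k^{-5}.$$
These bounds sum to at most $1/n$. The total failure probability is thus at most $\delta/2+7/n\le\delta$. Finally, the test and the restart rule never look at a gradient or an iterate. □

The proof shows why we use three tag coordinates. They supply a factor $\varepsilon_k^3$. One power pays for all the times within a phase, and a second pays for the dependence of its starting time on the tags.

**Theorem 4.9.** *Let Assumptions 3.1 and 3.2 hold, let $c>2\|\lambda^*\|_1$ and $0<\delta\le1/2$, and put*
$$R=\max_i\|x_i^{(0)}-x^*\|+\frac\delta L\max_i\|\nabla f_i(x^*)\|,\qquad\Lambda(t)=\ln\frac{N(m(t)+1)}\delta .$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 has both of the following properties.*

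(i) *All the estimates $x_i(t)$ converge to the same solution of (3.1).*

(ii) *For every agent $i$ and every $t$ with $m(t)\ge C\Lambda(t)$,*
$$\max\Big\{|F(x_i(t))-F(x^*)|,\ \frac c2P(x_i(t))\Big\}\le F_c(x_i(t))-F(x^*)\le C\,\frac{LR^2\Lambda(t)^2}{m(t)^2}.$$

**Proof.** Work on the event of Theorem 4.8, and let $M=\max_i\|\nabla f_i(x^*)\|$. By Proposition 4.1 and (4.5), the leader's last run is the method (2.2)–(2.3) with
$$\|e^{(k)}\|\le Nu_k^{-3}\big(M+L\|y^{(k)}-x^*\|\big).$$
Since $\sum_kkNu_k^{-3}\le N/n\le\delta/10$, Proposition 2.1 applies to $\varphi=F_c$.

Let $s_k\le t<s_{k+1}$, with $k\ge3$. Phase $k-1$ was accurate, so every agent adopted its header. At time $t$, each agent therefore holds the header of phase $k-1$ or phase $k$, and
$$x_i(t)\in\{x^{(k-2)},x^{(k-1)}\}.$$
This proves (i).

For (ii), write $m=m(t)$. By (4.1), $\log_2(n+m)=O(\Lambda(t))$. For large $C$, the condition $m\ge C\Lambda(t)$ thus implies $t\ge s_1$. Define $k$ by $s_k\le t<s_{k+1}$. From (4.4), we get $m\le42(k+1)\log_2(n+k+1)$. Whether or not $k+1\le m$, it follows that
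$$k+1\ge\frac m{42\log_2(n+m)}.$$
For large $C$ this gives $k\ge5$. The error is then at most $4LR^2/(k-2)^2\le16LR^2/(k+1)^2$. Together with (3.2), this proves (ii). □

**Remark 4.10.** If $\|W(t)-J\|\le1-1/\chi$ for all $t$, an epoch lasts at most $\lceil\chi\rceil$ steps. Accuracy $\epsilon\le LR^2$ is then reached within
$$O\Big(\chi\sqrt{LR^2/\epsilon}\;\log\frac{NLR^2}{\delta\epsilon}\Big)$$
steps, although $\chi$ is unknown to the agents. For two agents with $W(t)\in\{I,J\}$, an epoch is a single exchange. In high dimension, methods that obey the span condition of Arjevani and Shamir [1] need $\Omega(\sqrt{L\|x^{(0)}-x^*\|^2/\epsilon})$ exchanges. For such methods, the exponent of $m$ in Theorem 4.9 cannot be improved.

**Remark 4.11.** Suppose also that all positive weights are at least $\eta$, as in [16]. Take a window, of any length, whose links together form a connected graph. Let $\Delta$ be the loss of spread across it. Join the largest and smallest initial entries by a simple path of these links. Summing (3.3) over the window bounds their difference by $2\Delta/\eta$. The window therefore multiplies the spread by at most $1-\eta/(2N^2)$, and an epoch takes $O(N^2\eta^{-1}\log N)$ such windows.

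If the windows have bounded length, Theorem 4.9 gives the rate $O(\log^2t/t^2)$, in place of $O(1/\sqrt t)$ in [16]. If they do not, the same bound holds with $t$ replaced by the number of completed windows.

## 5. Methods with a predetermined schedule

We now show that the usual design of distributed methods cannot give the convergence in Theorem 4.9. It suffices to consider $d=1$ and constraints that are never active, so that the proximal operator is the identity.

In a *linear method*, each agent keeps a list of numbers that initially contains only zero. Between communication steps, it performs finitely many operations. Each operation appends to the list either a linear combination of its entries, or the value of $f_i'$ at such a combination, which we call a *query point*. At step $t$, the agent appends the $W(t)$-weighted average of its neighbours' lists, including its own. Its output is a linear combination of its entries.

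The operations and coefficients are the same for all agents and are fixed in advance. They may depend arbitrarily on $t$, $N$ and $L$, and memory is unlimited. When started at zero, the methods of [4, 15, 16, 21, 22] are of this form, for every schedule of step sizes and consensus lengths.

Let $N=4$. Let $W^0$ average within the pairs $\{1,2\}$ and $\{3,4\}$, and let $W^1$ average within $\{1,3\}$ and $\{2,4\}$. Call a sequence of these two matrices *recurrent* if both occur infinitely often. A recurrent sequence satisfies Assumption 3.2, and every agent has exactly one other agent as a neighbour at every step.

**Theorem 5.1.** *For every linear method there are a recurrent sequence and convex functions $f_1,\dots,f_4$ on $\mathbb R$, with $1$-Lipschitz derivatives and a unique minimizer of their sum, for which either some output fails to converge to the minimizer or the query points are unbounded.*

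**Proof.** Suppose that some linear method never fails in this way. For a parameter $\theta$, take
$$f_1(x)=f_2(x)=x,\qquad f_3(x)=f_4(x)=x+\theta x^2/2.$$
This instance is admissible for $\theta\in[1/2,1]$. Identify sequences of matrices with elements $\kappa\in\{0,1\}^{\mathbb N}$. List all query points and outputs of agent 1 as $q_r(\kappa,\theta)$, $r\ge1$. Each is a polynomial in $\theta$ and depends on finitely many letters of $\kappa$. Hence the sets
$$\mathcal K_M=\{(\kappa,\theta):|q_r(\kappa,\theta)|\le M\text{ for all }r\},\qquad M=1,2,\dots,$$
are closed in the compact space $\{0,1\}^{\mathbb N}\times[1/2,1]$.

By assumption, these sets cover all pairs with $\kappa$ recurrent. Only countably many sequences are not recurrent, and each gives a nowhere dense set of pairs. By Baire's theorem, some $\mathcal K_M$ has an interior point. It therefore contains every pair in which $\kappa$ begins with a certain finite word and $\theta$ lies in a certain interval $\Theta$ of positive length.

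Let $\kappa^0$ be this word followed by $W^0$ forever. After the word, agents 1 and 2 communicate only with each other, and their derivatives equal $1$ everywhere. Every later entry of their lists is thus an affine combination of the finitely many entries present at the end of the word, with coefficients that do not depend on $\theta$. So the polynomials $q_r(\kappa^0,\cdot)$ have bounded degree. They are uniformly bounded on $\Theta$, and Lagrange interpolation gives
$$M'=\sup_r|q_r(\kappa^0,0)|<\infty.$$

At $\theta=0$, all four agents have the same function and hence the same list. The run is then the same for every sequence of matrices. Finally, give every agent the function
$$f(x)=x+\tfrac12\max\{0,-x-M'\}^2.$$
Its derivative equals $1$ on $[-M',M']$. By induction, on any recurrent sequence the method repeats the run with $\theta=0$, so its outputs stay in $[-M',M']$. But the unique minimizer is $-M'-1$, a contradiction. □

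## 6. Conclusion

For smooth convex problems with common inequality constraints and doubly stochastic weights, a bound on the intercommunication intervals need not be known and need not exist. With probability at least $1-\delta$, a test based on three random numbers per agent selects the length of every consensus phase. It yields convergence of the iterates and the accelerated rate per epoch, up to logarithmic factors. Linear methods with predetermined schedules and bounded query points cannot guarantee even convergence.

Our analysis uses exact arithmetic, requires the network to be independent of the agents' random numbers, and relies on the emerging leader remaining in the network. The constants were chosen for ease of proof. Whether the same rate is possible with quantized messages, or on networks that react to the agents' states, is left open.

## References

[1] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization", *Adv. Neural Inf. Process. Syst.* (2015); arXiv:1506.01900.

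[2] D. P. Bertsekas, "Necessary and sufficient conditions for a penalty method to be exact", *Math. Program.* **9** (1975) 87–99.

[3] B. Chazelle, "The total s-energy of a multiagent system", *SIAM J. Control Optim.* **49** (2011).

[4] A. I. Chen and A. Ozdaglar, "A fast distributed proximal-gradient method", *Proc. 50th Allerton Conf.* (2012) 601–608; arXiv:1210.2289.

[5] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability", *J. Comput. System Sci.* **55** (1997).

[6] G. A. Di Luna and G. Viglietta, "Optimal computation in leaderless and multi-leader disconnected an anonymous dynamic networks", *Proc. DISC* (2023).

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Generalization in adaptive data analysis and holdout reuse", *Adv. Neural Inf. Process. Syst.* (2015).

[8] R. Freivalds, "Probabilistic machines can use less running time", *Proc. IFIP Congress* (1977).

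[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems", *IEEE Trans. Automat. Control* **58** (2013).

[10] A. Itai and M. Rodeh, "Symmetry breaking in distributed networks", *Inform. and Comput.* **88** (1990).

[11] D. Jakovetić, J. Xavier and J. M. F. Moura, "Fast distributed gradient methods", *IEEE Trans. Automat. Control* **59** (2014).

[12] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof", preprint (2025).

[13] F. Mattern, "Global quiescence detection based on credit distribution and recovery", *Inform. Process. Lett.* **30** (1989).

[14] D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks" (2021); arXiv:2106.04469.

[15] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization" (2021); arXiv:2104.02596.

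[16] J. Li, C. Wu, Z. Wu, Q. Long and X. Wang, "Distributed proximal-gradient method for convex optimization with inequality constraints", *ANZIAM J.* **56** (2014) 160–178.

[17] Z. Li, W. Shi and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates" (2017); arXiv:1704.07807.

[18] J. Lu, C. Y. Tang, P. R. Regier and T. D. Bow, "Gossip algorithms for convex consensus optimization over networks", *IEEE Trans. Automat. Control* **56** (2011).

[19] K. Mishchenko, F. Iutzeler and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm", *SIAM J. Optim.* **30** (2020); arXiv:1806.09429.

[20] L. Moreau, "Stability of multiagent systems with time-dependent communication links", *IEEE Trans. Automat. Control* **50** (2005).

[21] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs", *SIAM J. Optim.* **27** (2017).

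[22] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization", *IEEE Trans. Automat. Control* **54** (2009) 48–61.

[23] A. Rogozin, A. Novitskii and A. Gasnikov, "Decentralized proximal optimization method with consensus procedure" (2023); arXiv:2304.03557.

[24] M. Schmidt, N. Le Roux and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization", *Adv. Neural Inf. Process. Syst.* (2011); arXiv:1109.2415.

[25] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models", *IEEE Trans. Automat. Control* **56** (2011).

[26] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization", manuscript (2008).

[27] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached", *Proc. 45th Allerton Conf.* (2007).
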